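# On the number of leading criteria needed to retain the quasistability radius of a vector trajectorial problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear problem on a system of subsets of an $m$-element set, with any number of criteria arranged in lexicographically ordered Pareto groups. We ask how small the first group can be made, in the worst case, if a fraction $\lambda$ of the quasistability radius in the metric $l_\infty$ is to be retained. For the unconstrained Boolean problem, exactly $m$ criteria are needed to keep the radius positive, $\Theta(2^m)$ to keep a fraction $0<\lambda\le 1/5$, and $\Theta(3^m)$ to keep the whole radius. For fixed $1/2<\lambda<1$ the base of exponential growth lies strictly between 2 and 3. The upper bounds $m$ and $3^m$ hold for every system of trajectories. The bound $O(2^m)$ does not: some systems require $\Omega(6^{m/2}/m)$ criteria for every positive fraction.

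**Mathematics Subject Classification 2020:** 90C29, 90C31, 90C27, 52A35.

**Key words and phrases:** vector trajectorial problem, quasistability radius, partitioning of criteria, reduction of criteria, Helly number.

## 1 Introduction

The quasistability radius of a discrete problem measures how much the data may be perturbed before an optimal solution is lost. In a vector problem it depends on the principle of optimality. For linear trajectorial problems with the Pareto principle it was found in [1]. Bukhtoyarov and Emelichev [2] extended this formula to a family of principles in which the criteria are split into Pareto groups and the groups are ordered lexicographically. Later work treats other parametric principles and other norms (see, e.g., [3]).

The formula of [2] is exact, and its value depends only on the first group of criteria. One may therefore try to pass from the Pareto principle towards the lexicographic one, moving criteria out of the first group while keeping the problem quasistable. In this article we study how far this can go. For the unconstrained Boolean problem with $m$ variables and arbitrarily many criteria, the worst-case answers are as follows.

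| What is retained | Criteria that must stay in the first group |
|---|---|
| a positive radius | exactly $m$ |
| a fraction $0<\lambda\le1/5$ of the radius | $\Theta(2^m)$ |
| a fixed fraction $1-\delta$, for small $\delta>0$ | $(3-\Theta(\delta\log(1/\delta)))^m$, up to polynomial factors |
| the whole radius | $\Theta(3^m)$ |

The first line is elementary. The others show that its quantitative analog fails exponentially. We also prove that the base 2 is exceeded for every $\lambda>1/2$, and, on suitable systems of trajectories, for every $\lambda>0$. The exact base for $1/5<\lambda<1$ is not determined.

Earlier results on reducing the number of criteria concern efficient solutions of the unperturbed problem. They include the removal of redundant criteria [4, 5], reductions to the rank of the criterion matrix [6, 7], and Helly-type theorems for continuous problems [8]. The closest geometric results are the theorem of Doignon, Bell and Scarf [9–11], Hoffman's form of it [12], and its extension in [13]. By the last of these, $2(2^m-1)$ inequalities of a system suffice to determine its unique integer solution, and this is sharp. We use the midpoint argument behind these theorems. It does not take the distance between trajectories into account, so its direct application retains only the fraction $1/m$ of the radius. Our bounds for constant fractions come from combining midpoint arguments with bounds for binary codes [14].

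## 2 Basic definitions and notations

Let $E=\{e_1,\dots,e_m\}$, $m\ge4$, and let $T\subseteq2^E$, $|T|\ge2$, be a system of trajectories. We identify trajectories with their characteristic vectors in $\{0,1\}^m$. The case $T=2^E$ is the unconstrained Boolean problem. The rows $A_i$ of a matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$ define the criteria
$$A_it\to\min_{t\in T},\qquad i\in N_n=\{1,\dots,n\}.$$

Put $Q_m=\{-1,0,1\}^m$. The *support* of $z\in Q_m$ is the set of its nonzero positions, and the *weight* $|z|$ is their number. A vector $u$ is a *part* of $z$ if $u_j\in\{0,z_j\}$ for all $j$.

Let $\mathcal I=(I_1,\dots,I_s)$ be an ordered partitioning of $N_n$ into nonempty groups. A trajectory $t'$ is *preferred* to $t$ if $At'\ne At$ and $A_it'\le A_it$ for all $i$ in the first group on which these two vectors differ. This relation is irreflexive and transitive. The set $T^n(A,\mathcal I)$ consists of the trajectories to which no trajectory is preferred.

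The *quasistability radius* $\rho^n(A,\mathcal I)$ is the supremum of those $\varepsilon>0$ for which $T^n(A,\mathcal I)\subseteq T^n(A+B,\mathcal I)$ whenever $\max|b_{ij}|<\varepsilon$. It is zero if there is no such $\varepsilon$. The theorem of [2] states that
$$\rho^n(A,\mathcal I)=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in I_1}\frac{A_i(t'-t)}{|t'-t|}.\tag{1}$$

For nonempty $S\subseteq N_n$, let $P(S)$ be the Pareto set with respect to the criteria from $S$, and put
$$r(S)=\min_{t\in P(S)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in S}\frac{A_i(t'-t)}{|t'-t|}.\tag{2}$$

**Property 1.** *$\rho^n(A,\mathcal I)=r(I_1)$. If this number is positive, then $T^n(A,\mathcal I)=P(I_1)$.*

**Proof.** We have $T^n(A,\mathcal I)\subseteq P(I_1)$, and both numbers are nonnegative. If the two sets coincide, the claim follows from (1). Otherwise take $t\in P(I_1)\setminus T^n(A,\mathcal I)$. Some $t^*\in T^n(A,\mathcal I)$ is preferred to $t$. Then $A_it^*\le A_it$ for all $i\in I_1$, with equality because $t\in P(I_1)$. The pair $(t^*,t)$ shows that both numbers are zero. ∎

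For $0\le\lambda\le1$, let $h_\lambda(T)$ be the least integer $h$ with the following property: for every $n$ and every $A\in\mathbf R^{n\times m}$ with $r(N_n)>0$, there is a nonempty $S\subseteq N_n$ such that
$$|S|\le h,\qquad r(S)>0,\qquad r(S)\ge\lambda\,r(N_n).$$
By property 1, this is the size to which the first group of any quasistable problem on $T$ can be reduced while retaining the fraction $\lambda$ of the radius. It is nondecreasing in $\lambda$. We write $h_\lambda(m)=h_\lambda(2^E)$.

Denote
$$D=\{t'-t:\ t\in P(N_n),\ t'\in T\setminus\{t\}\}\subseteq Q_m\setminus\{0\}.$$

**Property 2.** *Let $c>0$, and suppose that for every $z\in D$ there is $i\in S$ with $A_iz\ge c|z|$. Then $P(S)=P(N_n)$ and $r(S)\ge c$.*

**Proof.** The inclusion $P(N_n)\subseteq P(S)$ is immediate. If $t\notin P(N_n)$, then $At^*\le At$ for some $t^*\in P(N_n)$. Since $t-t^*\in D$, this inequality is strict in some row from $S$, so $t\notin P(S)$. Now apply (2). ∎

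The next four properties are direct consequences of the definitions.

**Property 3.** *For every $z\in D$ there is $i\in N_n$ with $A_iz\ge r(N_n)|z|$.*

**Property 4.** *If $T=2^E$, every nonzero part of a vector from $D$ belongs to $D$. The midpoint of two vectors from $Q_m$ with the same support is a part of each, and retains exactly the positions where they agree.*

**Property 5.** *If $t$ is the unique minimizer on $T$ of a criterion from $S$, then $t\in P(S)$.*

**Property 6.** *Let $T$ be invariant under changing the $j$-th coordinate, and let $a_{ij}\ge0$ for all $i\in S$. If all these entries are zero, then $r(S)=0$. Otherwise $t_j=0$ for all $t\in P(S)$.*

Finally, put
$$H(x)=-x\log_2x-(1-x)\log_2(1-x),\qquad b(x)=1+2^{1-H(x)},\qquad V(k,y)=\sum_{0\le j\le y}\binom kj .$$
For $0<x<1/2$ we have $2<b(x)<3$. We use the standard estimates
$$\frac{2^{kH(x)}}{(k+1)^2}\le V(k,xk)\le 2^{kH(x)},\qquad V(k,\lceil xk\rceil)\le(k+1)2^{kH(x)},\tag{3}$$
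and the binomial identity
$$\sum_{k=0}^m\binom mk2^{k(1-H(x))}=b(x)^m.\tag{4}$$

## 3 Lemmas

Lemmas 1–3 serve for upper bounds, and lemmas 4 and 5 for lower bounds. The first is a form of the argument of [9–12], with a proof included for completeness.

**Lemma 1.** *Let $\Lambda\subset\mathbf R^m$ be finite, and suppose that every $z\in\Lambda$ satisfies $A_iz\ge\theta$ for some $i\in N_n$. Then there are $S\subseteq N_n$ and distinct points $z^i\in\Lambda$, $i\in S$, such that every $z\in\Lambda$ satisfies $A_iz\ge\theta$ for some $i\in S$, and $(z^i+z^j)/2\notin\Lambda$ for all distinct $i,j\in S$.*

**Proof.** Let $\prec_i$ be the linear order on $\mathbf R^m$ obtained by comparing the vectors $(A_iz,z_1,\dots,z_m)$ lexicographically. In this order the midpoint of two distinct points lies strictly between them.

The sets $\{z\in\Lambda:A_iz\ge\theta\}$ cover $\Lambda$, and the $i$-th of them is upward closed in $(\Lambda,\prec_i)$. Choose upward closed subsets $G_i$ of these sets that still cover $\Lambda$ and have the least sum of cardinalities. Let $S=\{i:G_i\ne\emptyset\}$, and let $z^i$ be the $\prec_i$-least point of $G_i$.

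For $k\ne i$ we have $z^i\notin G_k$, since otherwise $z^i$ could be removed from $G_i$. Hence the points $z^i$ are distinct, and $z^i\preceq_kz^k$ for all $i,k\in S$. For distinct $i,j\in S$ it follows that $(z^i+z^j)/2\prec_kz^k$ for every $k\in S$. So this midpoint lies in no $G_k$, and therefore not in $\Lambda$. ∎

Put $\kappa=\frac32\cdot4^{1/5}<1.98$.

**Lemma 2.** *Let all vectors of $Z\subseteq Q_m$ have weight at least $m/5$, and let the midpoint of any two distinct vectors of $Z$ with the same support have weight less than $m/5$. Then $|Z|\le(6+o(1))2^m$.*

**Proof.** We apply Plotkin's argument [14] to each support. Suppose that $q$ vectors of $Z$ have a given support of size $k\ge m/5$. Their pairwise scalar products are less than $2m/5-k$.

If $k\ge0.49m$, these products are less than $-9k/49$. Taking the squared Euclidean norm of the sum of the vectors gives $0\le qk-9q(q-1)k/49$. Hence $q\le6$, and such supports contribute at most $6\cdot2^m$ vectors.

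If $k<0.49m$, put $j=\max\{0,\lceil2m/5\rceil-k\}\le k$. Split the vectors into $2^j$ classes according to their signs in the first $j$ positions of the support, and delete these positions. Within a class the scalar products become less than $2m/5-k-j\le0$. At most $m+1$ vectors of $\mathbf R^m$ can have pairwise negative scalar products, so
$$q\le(m+1)2^j\le(m+1)\bigl(1+2^{2m/5+1-k}\bigr).$$
These supports contribute at most
$$(m+1)\Bigl(\sum_{k<0.49m}\binom mk+2\kappa^m\Bigr)=o(2^m)$$
vectors. ∎

**Lemma 3.** *Let $T=2^E$, $r(N_n)=1$, $0<\delta<1$, $k\in N_m$, and*
$$\alpha_k=\binom mk\frac{2^k}{V(k,\delta k/2)}.$$
*There is a set of at most $4\sqrt{3^m\alpha_k}+1$ rows such that every $z\in D$ of weight $k$ satisfies $A_iz\ge(1-\delta)k$ for one of them.*

**Proof.** Say that row $i$ *covers* $z$ if $A_iz\ge(1-\delta)k$. Form a graph on the vectors of weight $k$ from $D$, joining two vectors if they have the same support and differ in at most $\delta k$ positions. In an independent set, the vectors with a given support are centers of disjoint Hamming balls of radius $\delta k/2$ in $\{-1,1\}^k$. So the independence number is at most $\alpha_k$.

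Put $L=2\sqrt{3^m\alpha_k}\ge2\alpha_k$. We choose rows one at a time. Suppose that $y\ge L$ vertices are still uncovered. By Turán's theorem they span at least
$$\frac y2\Bigl(\frac y{\alpha_k}-1\Bigr)\ge\frac{y^2}{4\alpha_k}$$
edges. The midpoints of the edges lie in $Q_m$, so at least $y^2/L^2$ of these edges have a common midpoint $u$. Such edges are pairwise disjoint.

By property 4, $u\in D$ and $|u|\ge(1-\delta)k$. By property 3, some row satisfies $A_iu\ge(1-\delta)k$. This row covers at least one end of each edge with midpoint $u$. After it is chosen, $y'\le y-y^2/L^2$ vertices remain uncovered. Thus either $y'=0$ or $1/y'\ge1/y+1/L^2$.

After at most $\lceil L\rceil$ steps fewer than $L$ vertices remain. We cover them one by one, using property 3. The total number of rows is at most $2L+1$. ∎

**Lemma 4.** *Let $0<\lambda\le1$ and $T_0\subseteq\{0,1\}^{m-2}$. Let $D_0$ be the set of nonzero differences of vectors from $T_0$, and let $Z\subseteq D_0$ be a nonempty set of vectors with first coordinate 1. Suppose that*
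$$u\in D_0,\quad u\in\operatorname{conv}(Z\setminus\{u\})\quad\Longrightarrow\quad |u|<\lambda|z|\ \text{ for all }z\in Z.\tag{5}$$
*Then $h_\lambda(\{0,1\}^2\times T_0)\ge|Z|$.*

**Proof.** For every $u\in D_0$ there is a row vector $a_u$ such that
$$a_uu\ge|u|,\qquad a_uz<\lambda|z|\quad\text{for all }z\in Z\setminus\{u\}.\tag{6}$$
Indeed, if $u$ lies outside the convex cone generated by $Z\setminus\{u\}$, take a linear form that is positive at $u$ and nonpositive on the cone, and scale it. If $u$ lies in the cone, its first coordinate is positive and hence equals 1. Then $u\in\operatorname{conv}(Z\setminus\{u\})$, and by (5) we may take $a_u=(|u|,0,\dots,0)$.

Put $g=\lambda2^{-m}(1,2,4,\dots,2^{m-3})$. The number $gu$ is nonzero and lies in $(-\lambda,\lambda)$ for every $u\in D_0$. Let $A$ consist of the rows $(0,0,a_u)$, $u\in D_0$, and two special rows
$$(m+1,\,0,\,g),\qquad(0,\,m+1,\,-g).$$

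Suppose that $S$ contains both special rows. By property 6, $P(S)\subseteq\{(0,0)\}\times T_0$. Let $t$ belong to the latter set, let $t'\ne t$, and write $t'-t=(p_1,p_2,u)$, where $p_1,p_2\in\{0,1\}$. If $p_1$ or $p_2$ equals 1, a special row takes a value greater than $m$ on this difference. Otherwise $u\in D_0$, and a special row takes a positive value. Thus
$$P(S)=\{(0,0)\}\times T_0 .$$
Together with (6), this argument also gives $r(N_n)\ge1$.

Now let $r(S)\ge\lambda r(N_n)\ge\lambda$. By property 6, $S$ contains both special rows. Therefore, for every $z\in Z$, some row from $S$ takes a value at least $\lambda|z|$ on $(0,0,z)$. By (6) and the choice of $g$, only the row indexed by $z$ does so. Hence $|S|\ge|Z|$. ∎

**Lemma 5.** *Let $0<\delta<1/2$, $\lambda=1-\delta$ and $T_0=\{0,1\}^{m-2}$. There is a set $Z$ satisfying the conditions of lemma 4 with $|Z|\ge b(\delta)^m/(270m^3)$.*

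**Proof.** We use a count of Gilbert–Varshamov type [14], with one integer equation in place of parity checks. Put $d=m-3$. By (4), there is $k\in\{0,\dots,d\}$ with
$$\binom dk2^{k(1-H(\delta))}\ge\frac{b(\delta)^d}{d+1}.$$
Put $V=V(k,\lceil\delta k\rceil)$ and choose $c$ uniformly from $\{1,\dots,2V\}^d$. For a fixed nonzero $y\in Q_d$, the probability that $cy=0$ is at most $1/(2V)$.

Call a vector $w\in Q_d$ of weight $k$ *good* if $cy\ne0$ for every nonzero part $y$ of $w$ with $|y|\le\lceil\delta k\rceil$. There are fewer than $V$ such parts, so $w$ is good with probability at least $1/2$. Fix $c$ for which at least half of the vectors of weight $k$ are good.

The form $cw$ takes at most $4Vd+1\le5Vd$ values. Hence it is constant on a set $W$ of good vectors for which, by (3),
$$|W|\ge\binom dk\frac{2^k}{10Vd}\ge\frac{b(\delta)^d}{10d(d+1)^2}\ge\frac{b(\delta)^m}{270m^3}.$$

Put $Z=\{1\}\times W$. All its vectors have weight $k+1$. Let $u\in D_0$ be a convex combination of vectors from $Z\setminus\{u\}$, and let $z=(1,w)$ occur with a positive coefficient. If $u_j=\pm1$, then necessarily $z_j=u_j$. Also $u_1=1$. So $z-u=(0,y)$, where $y$ is a nonzero part of $w$.

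The form $(0,c)$ is constant on $\operatorname{conv}Z$, so $cy=0$. Since $w$ is good, $|y|\ge\delta k+1>\delta(k+1)$. Thus $|u|<\lambda(k+1)$, which is (5). ∎

## 4 Theorems

**Theorem 1.** *Let $m\ge4$.*

(i) *$h_0(T)\le m$ for every $T$, and $h_0(m)=m$.*

(ii) *For $0<\lambda\le1/5$,*
$$2^{m-2}+1\le h_\lambda(m)\le(6+o(1))2^m,$$
*where $o(1)\to0$ as $m\to\infty$, independently of $\lambda$.*

(iii) *For $0<\delta<1/2$,*
$$\frac{b(\delta)^m}{270m^3}\le h_{1-\delta}(m)\le6m^2\bigl(3b(\delta/2)\bigr)^{m/2}.$$

(iv) *$h_1(T)\le3^m-1$ for every $T$, and $h_1(m)\ge3^{m-1}$.*

**Proof.** We begin with the upper bounds. After scaling $A$ we may assume that $r(N_n)=1$.

*Upper bound in* (i). Let $S$ index a basis of the row space of $A$, and let $t\in P(S)$. Suppose that $A_it'\le A_it$ for all $i\in S$. Then equality holds for all $i\in S$, and hence $At'=At$. This shows that $t\in P(N_n)$. Since $r(N_n)>0$, it also shows that any such $t'$ equals $t$. So $r(S)>0$.

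*Upper bound in* (ii). By property 3, lemma 1 applies with
$$\theta=m/5,\qquad\Lambda=\{z\in D:|z|\ge m/5\}.$$
By property 4, the resulting points $z^i$ satisfy the conditions of lemma 2. We obtain at most $(6+o(1))2^m$ rows such that every $z\in\Lambda$ satisfies $A_iz\ge m/5\ge|z|/5$ for one of them.

For each $z\in D\setminus\Lambda$, add a row with $A_iz\ge|z|$. The number of added rows is at most
$$\sum_{z\in Q_m}4^{m/5-|z|}=\kappa^m=o(2^m).$$
Property 2 gives $r(S)\ge1/5$ for the set $S$ of all chosen rows.

*Upper bound in* (iii). By (3) and (4), $\alpha_k\le(m+1)^2b(\delta/2)^m$. Let $S$ be the union of the sets given by lemma 3 for $k\in N_m$. Then
$$|S|\le m\bigl(4(m+1)(3b(\delta/2))^{m/2}+1\bigr)\le6m^2(3b(\delta/2))^{m/2},$$
and $r(S)\ge1-\delta$ by property 2.

*Upper bound in* (iv). Choose one row for each $z\in D$ by property 3, and apply property 2.

We turn to the lower bounds, where $T=2^E$.

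*Lower bound in* (i). For the identity matrix $r(N_m)=1/m$. By property 6, $r(S)=0$ for every nonempty proper subset $S$ of its rows.

*Lower bound in* (ii). Put $d=m-2\ge2$ and take $0<\varepsilon<\lambda/m$. Let $A$ have the $2^d+1$ rows
$$A_*=(1,\varepsilon,\dots,\varepsilon),\qquad A_v=(0,\ 1-|v|,\ 2v_1-1,\dots,2v_d-1),\quad v\in\{0,1\}^d.$$
The rows $A_v$ come from the inequalities cutting off single vertices of a cube, as in the usual sharpness example for [9–11].

For $z=(p,s,w)\in Q_m$ with $w\in Q_d$ we have
$$\max_vA_vz=s+\sum_{j=1}^d\max\{w_j-s,\,-w_j\}.$$
This is at least 1 if $s=1$, equals $|w|$ if $s=0$, and is at least $d-1$ if $s=-1$. So it is at least 1 whenever $(s,w)\ne0$. By property 6, the only remaining vector of $D$ is $(1,0,\dots,0)$, on which $A_*$ equals 1. Hence $r(N_n)\ge1/m$.

Let $S$ be a nonempty proper subset of the rows. If $*\notin S$, then $r(S)=0$ by property 6. If $*\in S$, then $0\in P(S)$ by property 5, and some $w\in\{0,1\}^d$ is missing from $S$. The trajectory $z=(0,1,w)$ satisfies
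$$A_*z=\varepsilon|z|,\qquad A_vz=1-|v-w|\le0\quad(v\ne w).$$
In both cases $r(S)\le\varepsilon<\lambda r(N_n)$, so all rows are needed.

*Lower bound in* (iii). This follows from lemmas 4 and 5.

*Lower bound in* (iv). Put $d=m-1$. For $v\in Q_d$ define the row $A_v=(1-|v|/m,\ c_{v1},\dots,c_{vd})$, where
$$c_{vj}=\begin{cases}(1+1/m)v_j&\text{if }v_j\ne0,\\ -1/2&\text{if }v_j=0,\ v\ne0,\\ 1/2&\text{if }v=0.\end{cases}$$
On $\{-1,0,1\}$, the function $x\mapsto c_{vj}x-|x|$ attains its maximum $|v_j|/m$ only at $x=v_j$. Therefore, for $w\in Q_d$,
$$A_v(1,w)\le1+|w|,\quad\text{with equality only for }v=w.\tag{7}$$
Equality does hold for $v=w$, and $A_w(0,w)\ge|w|$. The first column of $A$ is positive, so for every $S$ all trajectories of $P(S)$ have first coordinate 0. It follows that $r(N_n)\ge1$.

Suppose that $r(S)\ge1$, and let $X=\{x:(0,x)\in P(S)\}\ne\emptyset$. By (2) and (7),
$$x\in X,\quad y\in\{0,1\}^d\quad\Longrightarrow\quad y-x\in S.\tag{8}$$
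By property 5, for each $v\in S$ the set $X$ contains the characteristic vector of $\{j:c_{vj}<0\}$.

We apply these two facts in turn. Taking $y=x$ in (8) gives $0\in S$, and so $0\in X$. Then (8) gives $\{0,1\}^d\subseteq S$. The nonzero vectors $v\in\{0,1\}^d$ show that $X$ contains every Boolean vector except possibly $(1,\dots,1)$. In particular $(1,0,\dots,0)\in X$, so $(-1,0,\dots,0)\in S$, and hence $(1,\dots,1)\in X$. Thus $X=\{0,1\}^d$, and (8) gives $S=Q_d$. All $3^{m-1}$ rows are needed. ∎

The upper bound in (ii) does not extend to arbitrary systems of trajectories.

**Theorem 2.** *For every $m\ge5$ there is a system $T\subseteq2^E$ such that, for all $0<\lambda\le1$,*
$$h_\lambda(T)\ge\frac1m\,6^{\lfloor(m-3)/2\rfloor}.$$

**Proof.** We use the classical uniquely decodable pair $\{00,11\}$, $\{00,01,10\}$ (see [15]), together with Behrend's device of restricting points to a sphere.

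Put $q=\lfloor(m-3)/2\rfloor$ and choose $k$ with $\binom qk2^k\ge3^q/(q+1)$. Let $X=\{00,11\}^q$, and let $Y$ consist of the words of $\{00,01,10\}^q$ with exactly $k$ nonzero blocks. Put
$$T_0=(\{0\}\times X)\cup(\{1\}\times Y),\qquad Z=\{(1,y-x):x\in X,\ y\in Y\}.$$
If $m$ is even, append a zero coordinate to all these vectors.

Let the linear map $\pi:\mathbf R^{2q}\to\mathbf R^q$ replace each block by the difference of its two entries. It vanishes on $X$ and maps $Y$ injectively into a Euclidean sphere.

Suppose that $y-x$ is a convex combination, with positive coefficients, of vectors $y^l-x^l$, where $x,x^l\in X$ and $y,y^l\in Y$. Applying $\pi$ and using strict convexity of the Euclidean ball, we get $y^l=y$ for all $l$. Then $x$ is a convex combination of the Boolean vectors $x^l$, so $x^l=x$ for all $l$. Thus the differences $y-x$ are distinct, and none lies in the convex hull of the others.

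Every difference of vectors from $T_0$ with first coordinate 1 belongs to $Z$. So the premise of (5) never holds. For $T=\{0,1\}^2\times T_0$, lemma 4 gives
$$h_\lambda(T)\ge|X||Y|\ge\frac{6^q}{q+1}\ge\frac{6^q}{m}.\qquad∎$$

## 5 Corollaries

Apply the upper bound in theorem 1(ii) to the rows of the first group. Its proof goes through property 2, so together with property 1 it gives the following.

**Corollary 1.** *Let $T=2^E$ and $\rho^n(A,\mathcal I)>0$. There is $S\subseteq I_1$ with $|S|\le(6+o(1))2^m$ such that every partitioning $\mathcal I'$ with first group $S$ satisfies*
$$T^n(A,\mathcal I')=T^n(A,\mathcal I),\qquad\rho^n(A,\mathcal I')\ge\rho^n(A,\mathcal I)/5.$$

Moving even one criterion out of the first group may reduce the radius by an arbitrarily large factor, whichever criterion is moved. To see this, take $\varepsilon=1/M$ in the matrix from the lower bound in (ii) and multiply it by $M$.

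**Corollary 2.** *Let $T=2^E$, $m\ge4$ and $n=2^{m-2}+1$. For every positive integer $M$ there is an integer $n\times m$ matrix with entries of absolute value at most $mM$ whose quasistability radius is at least $M/m$ for the Pareto principle and at most 1 for every other partitioning.*

Consider the multigraph obtained from a path of length $m$ by doubling each edge. Its spanning trees, which are also the simple paths between its ends, correspond to vectors $x\in\{0,1\}^m$. The criteria become arbitrary affine functions of $x$, and all denominators in (2) are doubled. Ratios of radii are therefore unchanged.

**Corollary 3.** *For the spanning tree problem and the shortest path problem on this multigraph with $2m$ edges, $h_\lambda(T)=h_\lambda(m)$ for all $0\le\lambda\le1$.*

Finally, put $\beta(\lambda)=\limsup_{m\to\infty}h_\lambda(m)^{1/m}$. Since $3-b(x)=\Theta(x\log(1/x))$ as $x\to0$, theorem 1 yields the following.

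**Corollary 4.** *We have $\beta(0)=1$, $\beta(\lambda)=2$ for $0<\lambda\le1/5$, $2<\beta(\lambda)<3$ for $1/2<\lambda<1$, and $\beta(1)=3$. Moreover,*
$$3-\beta(1-\delta)=\Theta\bigl(\delta\log(1/\delta)\bigr)\qquad(\delta\to0).$$

Thus the threshold $\sup\{\lambda:\beta(\lambda)=2\}$ lies in $[1/5,1/2]$. Its exact value remains open.
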